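# A SHORT PROOF OF THE PISTONE–SEMPI THEOREM ON THE MANIFOLD OF EQUIVALENT PROBABILITY MEASURES

Claude

*Autonomous unpublished manuscript*

Let $\mu$ be an arbitrary probability measure. Pistone and Sempi showed that the centered log-likelihoods, taken in the unit balls of exponential Orlicz spaces, form an affine atlas on the strictly positive $\mu$-densities. They also showed that the convergent sequences of this manifold are the e-convergent ones. We derive both assertions from one bound on the moments of a likelihood ratio. At exponent 1, the bound and the Cauchy–Schwarz inequality compare the norms of any two overlapping charts, and this gives the atlas. At large exponents, the bound gives e-convergence; the converse follows by truncation.

*AMS subject classifications.* 62B11, 46E30.

*Key words and phrases.* Exponential statistical manifold, Orlicz norm, e-convergence.

**0. Introduction.** This note contains a short proof of the main result, Theorem 3.6, of Pistone and Sempi (1995). That theorem has two parts: the existence of an affine atlas on a class of equivalent probability measures, and the description of its convergent sequences. We prove both, for the original charts and on an arbitrary probability space. Of the theory of Orlicz spaces we assume only the basic properties of the norm, which are stated in Section 2.

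The original proof reaches the atlas through e-convergence. It establishes the regularity of the moment generating functional (Proposition 2.4 there) and transfers $L^p$ bounds from one density to another (Propositions 1.2, 3.1 and 3.2). It then shows that each chart and its inverse are sequentially continuous at every point (Propositions 3.4 and 3.5).

Grasselli (2010) gave a direct proof of the first part, leaving e-convergence aside. That proof imports two facts: densities joined by an open exponential arc have the same Orlicz space [Pistone and Rogantin (1999)], and equal Orlicz spaces have equivalent norms. Both are applied to the arcs that join the centers of two charts to a common point. The theory of such arcs was developed by Cena and Pistone (2007) and by Santacroce, Siri and Trivellato (2016). Pistone (2020, Section 4) has a brief convexity argument for the equality of the spaces; for quantitative comparisons, see Siri and Trivellato (2021). Another account, which includes e-convergence, is in Ay, Jost, Lê and Schwachhöfer (2017, Section 3.3).

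Our simplification comes from the observation that $\int g^2/h\,d\mu\le4$ for *every* density $h$ in the chart centered at $g$. With this bound, the single line (6) below passes from the center of one chart to the center of another and gives the norm inequality itself. The same bound, taken at other exponents, gives e-convergence. The proof therefore needs no exponential arcs, no lemma on equal Orlicz spaces, no continuity of the moment generating functional and no transfer of $L^p$ bounds.

The equivalence of the norms is of course known, and changing measure by the Cauchy–Schwarz inequality is a classical device; Pistone and Sempi use Hölder's inequality for a similar purpose. Deducing the openness of overlaps from a norm inequality is Grasselli's plan. Estimating the log-likelihood first and centering it afterwards, as we do at the end of the main proof, is taken from the original paper.

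**1. The densities and their convergence.**

1.1. *Notation and contents of the note.* Fix a probability space $(\Omega,\mathscr B,\mu)$ and identify random variables that agree $\mu$-a.s. Put

$$\mathscr M_\mu=\Big\{f: f>0\ \ \mu\text{-a.s.},\ \int f\,d\mu=1\Big\}.$$

For $f\in\mathscr M_\mu$, we write $P_f$ and $E_f$ for probability and expectation under $f\cdot\mu$. The sign $\propto$ denotes equality up to a positive constant factor.

Section 2 describes the coordinate spaces, and Section 3 contains the charts and the main proof. Section 4, on which nothing else depends, recovers the description of the connected components.

1.2. *The notion of e-convergence.* The following definition is that of Pistone and Sempi.

DEFINITION 1.1. Let $g_n,g\in\mathscr M_\mu$. We say that $g_n$ *e-converges* to $g$ when $g_n\to g$ in $\mu$-probability and, for every $p>1$ and both signs,

$$\limsup_{n\to\infty}E_g\big[(g_n/g)^{\pm p}\big]<\infty .$$

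In terms of $w_n=\ln(g_n/g)$, the definition reads

$$w_n\to0\ \text{ in $P_g$-probability},\qquad \limsup_{n\to\infty}E_g(e^{\pm pw_n})<\infty\quad\text{for all }p>1. \tag{1}$$

Indeed, $\mu$ and $P_g$ have the same null sets. So each of the two convergences in probability says that every subsequence has a further subsequence along which $g_n\to g$ $\mu$-a.s.

**2. The exponential Orlicz norm.** For $f\in\mathscr M_\mu$ and a real random variable $v$, set

$$\|v\|_f=\inf\{a>0:E_f[\cosh(v/a)]\le2\}\in[0,+\infty].$$

We take the following standard facts for granted [see Rao and Ren (1991), Chapter 3]. The number $\|v\|_f$ is finite if and only if $E_f(e^{tv})$ is finite for all $t$ near 0. Such random variables form a Banach space $L^{(\cosh-1)}(f\cdot\mu)$ with norm $\|\cdot\|_f$. Finally, $\|v\|_f\le1$ if and only if $E_f(\cosh v)\le2$.

PROPOSITION 2.1.

(a) *If $\|v\|_f\le1$, then $E_f(e^v)\le4$ and $E_f(e^v)E_f(e^{-v})\le4$.*

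(b) *If $E_f(e^{v})\le4$ and $E_f(e^{-v})\le4$, then $\|v\|_f\le3$.*

(c) *If $\|v\|_f<\infty$, then $v$ is $P_f$-integrable and $\|v-E_f(v)\|_f\le2\|v\|_f$.*

PROOF. (a) The two positive numbers $E_f(e^{\pm v})$ have sum at most 4, hence product at most 4.

(b) By convexity, $E_f[\cosh(v/3)]\le\frac23+\frac13E_f(\cosh v)\le2$.

(c) Integrability follows from $|x|\le\cosh x$. By Jensen's inequality, $\cosh(E_f(v)/a)\le E_f[\cosh(v/a)]$ for all $a>0$. So the constant $E_f(v)$ has norm at most $\|v\|_f$. □

DEFINITION 2.2. The coordinate space at $f$ and its open unit ball are

$$L_f=\{u:\|u\|_f<\infty,\ E_f(u)=0\},\qquad \mathscr V_f=\{u\in L_f:\|u\|_f<1\}.$$

Centering is continuous by (c), so $L_f$ is a closed subspace and hence a Banach space.

**3. The exponential manifold.**

3.1. *Charts and atlases.* For $u\in\mathscr V_f$, Jensen's inequality and Proposition 2.1(a) give $1\le E_f(e^u)\le4$. Therefore

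$$e_f(u)=\frac{e^uf}{E_f(e^u)} \tag{2}$$

is a density in $\mathscr M_\mu$, and

$$e_f(u)\le e^uf. \tag{3}$$

Two elements of $L_f$ that differ by a constant are equal, so $e_f$ is injective. Let $\mathscr U_f=e_f(\mathscr V_f)$, and let $s_f:\mathscr U_f\to\mathscr V_f$ be the inverse of $e_f$. Explicitly, $s_f(h)=\ln(h/f)-E_f[\ln(h/f)]$. The sets $\mathscr U_f$ cover $\mathscr M_\mu$, because $f=e_f(0)$.

DEFINITION 3.1. The charts $(\mathscr U_f,s_f)$ form an *affine $C^\infty$-atlas* if, whenever $\mathscr U_f\cap\mathscr U_g\neq\varnothing$:

(a) the set $s_f(\mathscr U_f\cap\mathscr U_g)$ is open in $L_f$;

(b) on this set, $s_g\circ s_f^{-1}$ agrees with an affine homeomorphism of $L_f$ onto $L_g$.

An affine homeomorphism is a $C^\infty$-isomorphism, so such a family is an atlas in the sense of Lang (1972). Like any atlas, it *induces* a unique topology in which each $\mathscr U_f$ is open and each $s_f$ is a homeomorphism.

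3.2. *Main result.* We begin with the bound on likelihood ratios.

PROPOSITION 3.2. *Let $h\in\mathscr U_g$ and $p\ge1$, with $p\|s_g(h)\|_g\le1$. Then*

$$E_g\big[(h/g)^{p}\big]\le4,\qquad E_g\big[(g/h)^{p}\big]\le4. \tag{4}$$

*In particular, $E_g(g/h)\le4$ for every $h\in\mathscr U_g$.*

PROOF. Write $h/g=e^u/Z$, where $u=s_g(h)$ and $Z=E_g(e^u)$. By Jensen's inequality, $1\le Z^p\le E_g(e^{pu})$. The two expectations in (4) are thus at most $E_g(e^{pu})$ and $E_g(e^{pu})E_g(e^{-pu})$, respectively. Apply Proposition 2.1(a) to $pu$. □

PROPOSITION 3.3. *If $h\in\mathscr U_f\cap\mathscr U_g$, then every random variable $v$ satisfies*

$$\|v\|_g\le\frac{6\,\|v\|_f}{1-\|s_f(h)\|_f}. \tag{5}$$

PROOF. Put $u=s_f(h)$. By homogeneity, it is enough to show that $\|v\|_g\le6$ when $\|v\|_f\le1-\|u\|_f$. In that case $\|u\pm v\|_f\le1$, and

$$\big[E_g(e^{\pm v/2})\big]^2\ \le\ E_g(g/h)\,E_h(e^{\pm v})\ \le\ 4\,E_f(e^{u\pm v})\ \le\ 16. \tag{6}$$

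The first step is the Cauchy–Schwarz inequality for $g/\sqrt h$ and $\sqrt h\,e^{\pm v/2}$ with respect to $\mu$. The second uses Proposition 3.2 and (3), and the third uses Proposition 2.1(a). Now Proposition 2.1(b) gives $\|v/2\|_g\le3$. □

THEOREM 3.4 [Pistone and Sempi (1995), Theorem 3.6]. *The charts $(\mathscr U_f,s_f)$, $f\in\mathscr M_\mu$, form an affine $C^\infty$-atlas on $\mathscr M_\mu$. A sequence converges to $g$ in the induced topology if and only if it e-converges to $g$.*

PROOF. *The atlas.* Fix $h\in\mathscr U_f\cap\mathscr U_g$. By Propositions 3.3 and 2.1(c), the formula $Tv=v-E_g(v)$ defines a bounded linear map $L_f\to L_g$. Exchanging $f$ and $g$ gives its bounded inverse $v\mapsto v-E_f(v)$. Hence

$$A(u)=s_g(h)+T\big(u-s_f(h)\big)$$

is an affine homeomorphism of $L_f$ onto $L_g$. It satisfies

$$e^{A(u)}g\ \propto\ e^{u-s_f(h)}h\ \propto\ e^uf .$$

Any $u'\in L_g$ with $e^{u'}g\propto e^uf$ differs from $A(u)$ by a constant, and so equals $A(u)$. Thus, for $u\in\mathscr V_f$, the density $e_f(u)$ lies in $\mathscr U_g$ exactly when $A(u)\in\mathscr V_g$, and then $s_g(e_f(u))=A(u)$. This proves condition (b) of Definition 3.1. It also proves (a), since

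$$s_f(\mathscr U_f\cap\mathscr U_g)=\mathscr V_f\cap A^{-1}(\mathscr V_g).$$

*Convergent sequences.* Now that we have an atlas, convergence to $g$ can be tested in the chart centered at $g$. It means that

$$g_n\in\mathscr U_g\ \text{ for large } n,\qquad \|s_g(g_n)\|_g\to0. \tag{7}$$

We show that (7) is equivalent to (1), where $w_n=\ln(g_n/g)$.

Assume (7) and fix $p>1$. Proposition 3.2 gives $E_g(e^{\pm pw_n})\le4$ for large $n$, which is the second half of (1). By Markov's inequality, for every $\varepsilon>0$,

$$\limsup_{n\to\infty}P_g(|w_n|>\varepsilon)\le8e^{-p\varepsilon}.$$

Letting $p\to\infty$ gives the first half.

Assume (1) and fix $p>1$. Split the expectation at $|w_n|=1/p$. The Cauchy–Schwarz inequality and $\cosh^2x\le\cosh2x$ give, for large $n$,

$$E_g[\cosh(pw_n)]\le\cosh1+\big\{P_g(|w_n|>1/p)\,E_g[\cosh(2pw_n)]\big\}^{1/2}.$$

The last term tends to 0 by (1), and $\cosh1<2$, so $\|w_n\|_g\le1/p$ for large $n$. As $p$ is arbitrary, $\|w_n\|_g\to0$. By Proposition 2.1(c), $u_n=w_n-E_g(w_n)$ is defined for large $n$ and tends to 0 in $L_g$. Since $g_n\propto e^{u_n}g$, we have $g_n=e_g(u_n)$ as soon as $\|u_n\|_g<1$. This is (7). □

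REMARK 3.5. Each $\mathscr U_f$ is open and each $s_f$ is a homeomorphism. So, for any $g\in\mathscr U_f$, a sequence $g_n$ e-converges to $g$ if and only if it is eventually in $\mathscr U_f$ and $s_f(g_n)\to s_f(g)$. Propositions 3.4 and 3.5 of the original paper thus become consequences of the theorem.

**4. Application to maximal exponential models.** We close by deducing the other theorem of the original paper. The argument adapts part of the proof of Theorem 4.7 in Santacroce, Siri and Trivellato (2016).

The set $D_f=\{u\in L^{(\cosh-1)}(f\cdot\mu):E_f(e^u)<\infty\}$ is convex and contains the unit ball. Let $D_f^0$ be its interior, and extend $e_f$ to $D_f$ by formula (2). The *maximal exponential model* at $f$ is $\mathscr E(f)=e_f(D_f^0\cap L_f)$.

THEOREM 4.1 [Pistone and Sempi (1995), Theorem 4.1]. *For every $f\in\mathscr M_\mu$, the connected component of $f$ is $\mathscr E(f)$.*

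PROOF. Let $u\in D_f^0\cap L_f$, and put $g_t=e_f(tu)$ for $0\le t\le1$. The function $t\mapsto E_f(e^{tu})$ is finite on an open interval containing $[0,1]$, so $\|u\|_{g_t}<\infty$ for each $t\in[0,1]$. For $\tau$ near $t$,

$$g_\tau=e_{g_t}\big((\tau-t)(u-E_{g_t}(u))\big).$$

Hence $t\mapsto g_t$ is a continuous path from $f$ to $e_f(u)$, and $\mathscr E(f)$ lies in the component of $f$.

For the reverse inclusion, write $g\sim h$ if the Orlicz spaces at $g$ and $h$ coincide and contain $\ln(h/g)$. This is an equivalence relation. If $h\in\mathscr U_g$, then $h\in\mathscr U_g\cap\mathscr U_h$, and Proposition 3.3 gives $g\sim h$. The classes are therefore open, so every $g$ in the component of $f$ satisfies $g\sim f$.

For such a $g$, put $w=\ln(g/f)$ and $u=w-E_f(w)\in L_f$. Since $\|w\|_g<\infty$, there is an $\varepsilon>0$ with

$$E_f(e^{(1+\varepsilon)w})=E_g(e^{\varepsilon w})<\infty .$$

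The convex set $D_f$ thus contains $(1+\varepsilon)u$ as well as the unit ball. It therefore contains the ball of radius $\varepsilon/(1+\varepsilon)$ about $u$, and $g=e_f(u)\in\mathscr E(f)$. □
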